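# Private Post-GAN Boosting with Near-Optimal Sample Size, Table by Table

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private post-GAN boosting (Neunhoeffer, Wu and Dwork, 2021) reweights a pool $B$ of generated samples by privately solving a zero-sum game against $N$ discriminators. It needs order $\log|B|/\alpha^2$ private selections to reach an $\alpha$-approximate equilibrium. We replace $1/\alpha^2$ by an effective dimension $\Psi_\alpha\le 1/\alpha^2$ of the public table of discriminator scores on $B$, with no assumption on the private data. Up to logarithmic factors, our polynomial-time algorithm needs $\sqrt{1+\Psi_\alpha}/(\alpha\varepsilon)$ records under approximate differential privacy and $(1+\Psi_\alpha)/(\alpha\varepsilon)$ under pure differential privacy. We prove matching lower bounds, again up to logarithms, for every table whose rows come in complementary pairs and whose effective dimension exceeds a polylogarithmic threshold. We also determine the price of imperfect support coverage: if the real records lie within distance $r$ of mixtures of generated samples, the cost beyond ordinary query release is $r$ times these quantities.

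## 1 Introduction

Differentially private synthetic data let analysts study a sensitive dataset with their usual tools. Generative adversarial networks (GANs) can produce such data, but private training is noisy, and the last generator is often poor. Neunhoeffer, Wu and Dwork (2021) proposed *private post-GAN boosting* (PGB) as a remedy. It pools samples from all stored generators into a set $B$ and looks for weights on $B$ that fool all $N$ stored discriminators.

Their main theorem concerns $T$ rounds of play between multiplicative weights, with learning rate $\eta$, and the exponential mechanism, with budget $\varepsilon_0$ per round. On $n$ records, with probability $1-\beta$, the average plays form an equilibrium with error

$$4\eta+\frac{\log|B|}{\eta T}+\frac{2\log(NT/\beta)}{n\varepsilon_0}. \tag{1}$$

After tuning, this is $\tilde O((n\varepsilon)^{-1/2})$ under $(\varepsilon,\delta)$-privacy and $\tilde O((n\varepsilon)^{-1/3})$ under pure privacy. The first rate is optimal in the worst case (Lyu and Talwar, 2024). However, the scores of the discriminators on $B$ are known before boosting begins, and (1) uses only the size of this table.

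In this paper we ask how many records a *given* table requires. We answer in terms of a log-determinant $\Psi_\alpha$ of the table.

- **A stronger equilibrium theorem.** With a different synthetic data player, $O((1+\Psi_\alpha)\log|B|)$ rounds suffice (Theorem 2). Up to a constant factor this is never worse than (1), and it can be polynomially better. For example, if the scores have a bounded inner-product representation, the two error exponents rise from $1/2$ and $1/3$ to $2/3$ and $1/2$.
- **The price of imperfect coverage.** If the real data are within distance $r$ of what $B$ can represent, the game reduces to one instance of query release and a run of our algorithm with its noise scaled by $O(r)$ (Theorem 3).
- **Matching lower bounds.** For each table with complementary rows, no private algorithm improves on these sample sizes by more than logarithmic factors (Theorem 4).

The results are theoretical, and we have not optimized the constants, which are large.

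**Related work.** PGB builds on private multiplicative weights (Hardt and Rothblum, 2010; Hardt et al., 2012). Hsu et al. (2014) apply that method to linear programs with a private right-hand side, and Liu et al. (2021) use it to reweight public data. These give the best previous general guarantees for our problem that we know of. Corollary 1 recovers their rate when $\Psi_\alpha$ is replaced by $1/\alpha^2$.

Fitzsimons (2026) and Zou (2026) obtained the rate $(n\varepsilon)^{-1/2}$ for pure private query release. Their bounds depend on the size of the universe containing the private records, which in PGB is not $B$. We show that their rate fails for the post-GAN game in general, and find how much coverage restores it. Guarantees for individual workloads over a known universe go back to Hardt and Talwar (2010), Nikolov et al. (2013) and Błasiok et al. (2019). From them we borrow volume arguments and the splitting of a record into a coarse part and a residual. Our lower bound ends with a fingerprinting argument (Bun et al., 2014; Dwork et al., 2015), amplified by group privacy as in Steinke and Ullman (2016).

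Our player uses the volumetric barrier and the rule for dropping constraints of Vaidya (1996). Lee et al. (2015) regularize that barrier with a fixed Euclidean term. We use entropy and let the metric vary. Entropy-regularized boosting over all past constraints is due to Warmuth et al. (2006), and our output weights are an accuracy certificate in the sense of Nemirovski et al. (2010).

Without privacy, Bullins et al. (2026), Martínez-Rubio and Guzmán (2026) and Loginov et al. (2026) show that favorable geometry allows fewer oracle calls than mirror descent uses. The first gives bounds through sequential fat-shattering dimension, and the last uses deep cuts with the same stopping certificate as ours. The quantity $\Psi_\alpha$ is a two-sided version of the maximum information gain of Srinivas et al. (2010).

## 2 Preliminaries

Datasets $X,X'\in\mathcal X^n$ are adjacent if they differ in one record. Logarithms are natural, $\Delta(\cdot)$ denotes a probability simplex, and $c,C$ denote positive absolute constants.

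**Definition 1 (Differential privacy; Dwork et al., 2006).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(X)\in E]\le e^\varepsilon\Pr[\mathcal A(X')\in E]+\delta$ for all adjacent $X,X'$ and all events $E$. Pure privacy is the case $\delta=0$, in which we read $\log(1/\delta)$ as $\infty$.

Given $N$ scores of sensitivity $s$, the *exponential mechanism* (McSherry and Talwar, 2007) with budget $\varepsilon_0$ is $(\varepsilon_0,0)$-DP. With probability $1-\beta$ it selects an index whose score is within $2s\log(N/\beta)/\varepsilon_0$ of the maximum.

### 2.1 The Post-GAN Game

The pool $B\subseteq\mathcal X$, of size $m\ge2$, and the discriminators $D_1,\dots,D_N:\mathcal X\to[0,1]$ are public. Define the *score table* $A$, its convex hull $K$, and the private vector $a$ by

$$A_{jb}=D_j(b),\qquad K=\{A\phi:\phi\in\Delta(B)\},\qquad a_j=\frac1n\sum_{x\in X}D_j(x).$$

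The synthetic data player minimizes, and the distinguisher maximizes,

$$U(\phi,D_j)=1+a_j-(A\phi)_j.$$

The payoff extends linearly to mixtures of discriminators.

**Definition 2.** A pair $(\overline D,\overline\phi)$ is an *$\alpha$-approximate equilibrium* if neither player can improve on $U(\overline\phi,\overline D)$ by more than $\alpha$ by deviating.

It suffices that the gap $\max_jU(\overline\phi,D_j)-\min_\phi U(\phi,\overline D)$ be at most $\alpha$.

## 3 Volumetric Post-GAN Boosting

### 3.1 The Effective Dimension of the Game

**Definition 3.** For $p\in\Delta([N])$ and $q\in\Delta(B)$, let $\sigma_i(p,q)$ be the singular values of $\operatorname{diag}(p)^{1/2}A\operatorname{diag}(q)^{1/2}$. The *effective dimension* at scale $\alpha$ is

$$\Psi_\alpha=\max_{p,q}\sum_i\log\left(1+\frac{\sigma_i(p,q)^2}{\alpha^2}\right).$$

It does not depend on $X$ or on the behavior of the discriminators outside $B$.

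**Lemma 1.**

1. $\Psi_\alpha\le\alpha^{-2}$, and $\Psi_{t\alpha}\le\Psi_\alpha\le t^2\Psi_{t\alpha}$ for $t\ge1$.
2. If $A$ is entrywise within $\eta$ of a matrix of rank $k$, then $\Psi_\alpha\le k\log(1+\alpha^{-2})+\eta^2/\alpha^2$.
3. If $A_{jb}=\langle w_j,f_b\rangle$ with $\|w_j\|_2\le R$ and $\|f_b\|_2\le1$, in any dimension, then $\Psi_\alpha\le R/\alpha$.

All omitted proofs are in the appendix.

### 3.2 Boosting via Cutting Planes

In round $t$ the synthetic data player plays $\phi^t$ and the distinguisher answers with $D^t$. Put

$$x_t=(D^t(b))_{b\in B},\qquad s_t(\phi)=\langle x_t,\phi-\phi^t\rangle .$$

Thus $s_t(\phi)$ is the amount by which $\phi$ would have done better than $\phi^t$. For a margin $\gamma$, the player maintains the polytope

$$P=\{\phi\in\Delta(B):s_t(\phi)\ge\gamma\text{ for all rounds }t\text{ played so far}\},$$

and aims to make it empty.

Fix $\lambda=10^{-7}$ and $\kappa=\lfloor\lambda T/(3\log m)\rfloor$, and assume $\kappa\ge1$. Write $\tilde\phi_b=(\phi_b+1/m)/2$. For a set $S$ of past rounds, $\phi\in P$ and a positive vector $q\in\mathbb R^B$, define

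$$z_i=\frac{\operatorname{diag}(q)^{1/2}x_i}{\sqrt\kappa\,s_i(\phi)},\qquad W=I+\sum_{i\in S}z_iz_i^\top,\qquad \tau_i=z_i^\top W^{-1}z_i,$$

$$G_S(\phi,q)=\log\det W,\qquad F_S(\phi,q)=\kappa\sum_b\tilde\phi_b\log(\tilde\phi_bq_b)+G_S(\phi,q).$$

The function $F_S$ is convex in $\phi$ and concave in $q$.

> **Algorithm 1: Private Volumetric PGB**
>
> **Require:** $X$, $B$, the discriminators, a round limit $T$, a per-round budget $\varepsilon_0$, and an initial margin $\gamma_0\in(0,1]$.
>
> **Initialize** $S=\emptyset$ and $\gamma=\gamma_0$.
>
> **While** $P\ne\emptyset$: let $(\phi,q)$ be the saddle point of $F_S$ on $P\times\Delta(B)$. Compute $\hat\phi\in\Delta(B)$ with $\|\hat\phi-\phi\|_1\le\gamma/2$, and estimates $\hat G,\hat\tau_i$ within $\lambda/4$ of $G_S,\tau_i$ at that point. Perform the first applicable step.
>
> 1. **Double.** If $\hat G\ge3\lambda\kappa/4$, double $\gamma$.
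> 2. **Drop.** If $\hat\tau_i<5\lambda/4$ for some $i\in S$, remove one such $i$ from $S$. Its constraint remains in $P$.
> 3. **Play.** Start a new round $t$ with $\phi^t=\hat\phi$. Select $D^t$ by the exponential mechanism with scores $U(\phi^t,\cdot)$ and budget $\varepsilon_0$. Add $t$ to $S$.
>
> **Output:** find by linear programming a distribution $w$ over the rounds with $\max_{\phi\in\Delta(B)}\sum_tw_ts_t(\phi)\le\gamma$. Return $\overline\phi=\sum_tw_t\phi^t$ and $\overline D=\sum_tw_tD^t$.

**Theorem 1 (Privacy Guarantee).** Algorithm 1 always plays at most $T$ rounds and runs in time polynomial in $n,N,|B|,T,1/\gamma_0$. It is $(T\varepsilon_0,0)$-DP. For every $\delta\in(0,1)$ it is also $(\varepsilon,\delta)$-DP with $\varepsilon=\sqrt{2T\log(1/\delta)}\,\varepsilon_0+T\varepsilon_0(e^{\varepsilon_0}-1)$.

**Theorem 2 (Approximate Equilibrium).** There is an absolute constant $C_0$ such that the following holds. If $\alpha\ge\gamma_0$ and

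$$T\ge C_0(1+\Psi_\alpha)\log|B|,$$

then for every dataset, with probability $1-\beta$, the output is an approximate equilibrium with error at most

$$\alpha+\frac{2\log(NT/\beta)}{n\varepsilon_0}.$$

The proof tracks the saddle value of $F_S$. It starts at $-2\kappa\log m$ and is below $\lambda\kappa$ whenever a round is played. A round raises it by at least $7\lambda$, and a drop lowers it by at most $6\lambda$, which bounds the number of rounds. The margin doubles only when $\Psi_\gamma\ge\lambda\kappa/2$, which bounds the error. Maximizing over $q$ lets entropy control the quadratic form in the barrier, so that only one factor of $\log m$ appears.

**Corollary 1 (Sample Size).** Let $\alpha,\varepsilon\in(0,1]$, $\delta\in[0,1/2]$ and $d=(1+\Psi_\alpha)\log|B|$. A polynomial-time $(\varepsilon,\delta)$-DP algorithm, which is not given $\Psi_\alpha$, finds an $\alpha$-approximate equilibrium with probability $1-\beta$ whenever

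$$n\ge C\,\frac{\sqrt{d\cdot\min\{d,\log(1/\delta)\}}\;\log(2N/\beta)}{\alpha\varepsilon}.$$

**Non-private variant.** With exact best responses the last term in Theorem 2 disappears. Then $O((1+\Psi_\alpha)\log|B|)$ rounds give an $\alpha$-approximate equilibrium.

**Extension with support coverage.** Call $X$ *$r$-covered* if the vector $D(x)=(D_j(x))_j$ is within $\ell_\infty$ distance $r$ of $K$ for every $x\in X$. Every dataset is $1$-covered. The support coverage assumption of Neunhoeffer et al. implies this condition, with $r$ equal to their covering radius times the Lipschitz constant of the discriminators.

**Theorem 3 (Coverage).** Suppose an $(\varepsilon_1,\delta_1)$-DP algorithm estimates the mean of any $n$ points of $K$ to $\ell_\infty$ error $\alpha_1$ with probability $1-\beta$. Let $r>0$, and let $\alpha,T$ be as in Theorem 2. One call to this algorithm and one run of Algorithm 1 with modified scores give, on every $r$-covered dataset and with probability $1-2\beta$, an equilibrium with error at most

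$$2\alpha_1+\alpha+\frac{4r\log(NT/\beta)}{n\varepsilon_0}.$$

The privacy parameters are those of Theorem 1 plus $(\varepsilon_1,\delta_1)$. They hold on all datasets, covered or not.

## 4 Evaluation of the Bounds

### 4.1 A Lower Bound for Each Table

Call $A$ *paired* if its rows are partitioned into pairs $\{j,j'\}$ with $A_{j'b}=1-A_{jb}$. This is the case when the distinguisher may reverse the verdict of any discriminator.

**Theorem 4 (Lower Bound).** Every paired table $A$ extends to discriminators on a domain $\mathcal X\supseteq B$, with $D_{j'}=1-D_j$ everywhere, for which the following holds. Let $1024\alpha\le r\le1$, $\varepsilon\in(0,1]$ and $0\le\delta\le1/(100n)$, and suppose

$$k:=\frac{\Psi_\alpha}{\log(1/\alpha)\log^2(2N)}\ge C.$$

If an $(\varepsilon,\delta)$-DP algorithm finds an $\alpha$-approximate equilibrium with probability $0.95$ on every $r$-covered dataset of size $n$, then

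$$n\ge c\,\frac{r\sqrt{k\cdot\min\{k,\log(1/(n\delta))\}}}{\alpha\varepsilon}.$$

Take $r=1$ and $\delta\le n^{-2}$. Then Corollary 1 is optimal among guarantees that depend only on the score table, up to factors polylogarithmic in $N$, $|B|$ and $1/\alpha$.

For general $r$, an equilibrium on $0$-covered data also estimates the mean of points of $K$ to error $2\alpha$, by (6) below. So both requirements of Theorem 3 are necessary: query release over $K$, and $r$ times the sample size in Corollary 1, up to logarithms. We do not characterize the first requirement here.

Some hypothesis like pairing is needed. If one sample receives score $1$ from every discriminator, a single selection solves the game, however large $\Psi_\alpha$ is.

### 4.2 Examples

If $\Psi_\alpha=\tilde O(\alpha^{-\nu})$, Corollary 1 gives error $\tilde O((n\varepsilon)^{-2/(2+\nu)})$ under approximate privacy and $\tilde O((n\varepsilon)^{-1/(1+\nu)})$ under pure privacy. In every row below the private data are arbitrary.

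| Property of the table | $\nu$ | Exponent, $\delta>0$ | Exponent, $\delta=0$ |
|---|---|---|---|
| None (the rates of (1)) | $2$ | $1/2$ | $1/3$ |
| $O(1)$-Lipschitz scores; $B$ covered by $O(\eta^{-h})$ balls of each radius $\eta\le1$ | $\frac{2h}{h+2}$ | $\frac{h+2}{2h+2}$ | $\frac{h+2}{3h+2}$ |
| Bounded inner-product representation | $1$ | $2/3$ | $1/2$ |
| Bounded training path: $\sum_j\max_b\lvert A_{j+1,b}-A_{jb}\rvert=O(1)$ | $2/3$ | $3/4$ | $3/5$ |
| Bounded rank | $0$ | $1$ | $1$ |

These follow from Lemma 1. In the second row, replace each column by a representative of its ball and take $\eta=\alpha^{2/(h+2)}$. In the fourth, cut the path into $O(1/\eta)$ pieces of diameter at most $\eta=\alpha^{2/3}$.

**Pure privacy in the worst case.** For records in $B$ and $\varepsilon\le1$, Zou (2026, Theorem 2) gives a polynomial-time $(\varepsilon,0)$-DP algorithm with error $O(\sqrt{\log(2|B|/\beta)\log(2N)/(n\varepsilon)})$. It applies to points $A\phi\in K$ once each is replaced by an independent sample from $\phi$. This preserves privacy and adds error $O(\sqrt{\log(2N/\beta)/n})$. Theorem 3 with $\Psi_\alpha\le\alpha^{-2}$ then gives error

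$$\tilde O\left((n\varepsilon)^{-1/2}+\big(r/(n\varepsilon)\big)^{1/3}\right).$$

The second term cannot be avoided. Let $H$ be a Hadamard matrix of order $m\in[\alpha^{-2}/2,\alpha^{-2}]$, and take the rows of $(\mathbf 1\mathbf 1^\top\pm H)/2$. With uniform weights on the columns and on the first $m$ rows, at least $m-1$ singular values are at least $1/(2\sqrt m)$. Hence $\Psi_\alpha=\Omega(\alpha^{-2})$, and Theorem 4 gives $n=\tilde\Omega(r/(\varepsilon\alpha^3))$ for $r\ge1024\alpha$. Up to logarithms, the square-root rate therefore survives exactly when $r\lesssim(n\varepsilon)^{-1/2}$.

## A Proofs of the Upper Bounds

### A.1 Proof of Lemma 1

We have $\sum_i\sigma_i^2=\sum_{j,b}p_jq_bA_{jb}^2\le1$. Part 1 follows from $\log(1+x)\le x$ and $\log(1+t^2x)\le t^2\log(1+x)$.

For part 2, every $\sigma_i$ is at most $1$, and the Eckart–Young theorem gives $\sum_{i>k}\sigma_i^2\le\eta^2$.

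For part 3, the weighted matrix is a product of matrices with Frobenius norms at most $R$ and $1$, so $\sum_i\sigma_i\le R$. Now use $\log(1+x^2)\le x$ for $x\ge0$. ∎

### A.2 The Potential

Throughout this subsection $P\ne\emptyset$ and $|S|\le\kappa$.

**Convexity.** Let $Y$ have rows $x_i^\top/s_i(\phi)$ for $i\in S$. Then

$$G_S=\log\det(I+\kappa^{-1}Y\operatorname{diag}(q)Y^\top),$$

so $G_S$ is concave and nondecreasing in $q$. Put $\theta_i=-2\log s_i(\phi)$. Expanding in principal minors gives

$$G_S=\log\sum_{J\subseteq S}c_J(q)\exp\Big(\sum_{i\in J}\theta_i\Big),\qquad c_J(q)\ge0.$$

Thus $G_S$ is convex and nondecreasing in $\theta$, with $\partial G_S/\partial\theta_i=\tau_i$. Each $\theta_i$ is convex in $\phi$, so $G_S$ is too.

Since $s_i>0$ forces $x_i\ne0$, we have $0<\tau_i<1$. If $\mu_l$ are the eigenvalues of $W-I$, then

$$\sum_{i\in S}\tau_i=\sum_l\frac{\mu_l}{1+\mu_l}\le G_S. \tag{2}$$

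**The saddle point.** For fixed $\phi$, the maximizer $q\in\Delta(B)$ of $F_S$ has positive entries. Hence $\kappa\tilde\phi_b/q_b+\partial G_S/\partial q_b$ does not depend on $b$. Averaging with weights $q_b$ shows that its value is $\kappa+\sum_i\tau_i\le2\kappa$. Therefore

$$q_b\ge\tilde\phi_b/2\ge1/(4m). \tag{3}$$

We may thus restrict $q$ to the compact set $\Delta'=\{q\in\Delta(B):q_b\ge1/(4m)\text{ for all }b\}$, and a saddle point $(\phi,q)$ exists. It is unique by strict convexity and concavity. Its value

$$\Lambda=\min_{\phi'\in P}\max_{q'\in\Delta(B)}F_S(\phi',q')$$

is our potential.

**Growth away from the saddle point.** From now on $\tau_i$ is evaluated at $(\phi,q)$. For $\phi'\in P$ put

$$v=\phi'-\phi,\qquad y_i=\frac{\langle x_i,v\rangle}{s_i(\phi)}=\frac{s_i(\phi')}{s_i(\phi)}-1>-1,\qquad \mathsf{KL}=\mathrm{KL}(\tilde\phi'\,\|\,\tilde\phi).$$

Let $R=F_S(\cdot,q)-G_S(\cdot,q)$, which does not depend on $S$. We have $\langle\nabla_\phi G_S,v\rangle=-2\sum_i\tau_iy_i$, and optimality of $\phi$ gives $\langle\nabla R+\nabla_\phi G_S,v\rangle\ge0$. The Bregman divergence of $R$ is $\kappa\,\mathsf{KL}$. Hence

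$$R(\phi')\ge R(\phi)+\kappa\,\mathsf{KL}+2\sum_{i\in S}\tau_iy_i. \tag{4}$$

Convexity in $\theta$ gives $G_S(\phi',q)\ge G_S(\phi,q)-2\sum_i\tau_i\log(1+y_i)$. With $\omega(y)=y-\log(1+y)\ge0$, we obtain

$$F_S(\phi',q)\ge\Lambda+\kappa\,\mathsf{KL}+2\sum_{i\in S}\tau_i\,\omega(y_i). \tag{5}$$

**Lemma 2.** A Drop step lowers $\Lambda$ by at most $6\lambda$.

*Proof.* The dropped index has $\tau_i<3\lambda/2$. Let $S'=S\setminus\{i\}$ and $\Pi_l=z_l^\top W^{-1}z_i$. At $(\phi,q)$, the determinant lemma and the Sherman–Morrison formula give

$$G_{S'}=G_S+\log(1-\tau_i),\qquad \tau'_l=\tau_l+\frac{\Pi_l^2}{1-\tau_i}\quad(l\in S'),$$

where $\tau'_l$ is defined using $S'$. Moreover, $\Pi_l^2\le\tau_l\tau_i$ by Cauchy–Schwarz, and $\sum_l\Pi_l^2\le\tau_i$ because $\sum_lz_lz_l^\top\preceq W$.

By (4) and convexity of $G_{S'}$ in $\theta$, every $\phi'\in P$ satisfies

$$F_{S'}(\phi',q)\ge\Lambda+\log(1-\tau_i)+2\tau_iy_i+2\sum_{l\in S'}\big[\tau_ly_l-\tau'_l\log(1+y_l)\big].$$

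The bracket is minimized at $1+y_l=\tau'_l/\tau_l$. Using $\log x\le x-1$, it is at least

$$-\frac{(\tau'_l-\tau_l)^2}{\tau_l}\ge-\frac{\tau_i\Pi_l^2}{(1-\tau_i)^2}.$$

Since $y_i>-1$, the total loss is at most

$$-\log(1-\tau_i)+2\tau_i+\frac{2\tau_i^2}{(1-\tau_i)^2}\le4\tau_i\le6\lambda.\qquad∎$$

**Lemma 3.** Before a Play step, $|S|<\kappa$ and $\Lambda<\lambda\kappa$. The step either empties $P$ or raises $\Lambda$ by at least $7\lambda$, whichever discriminator is selected.

*Proof.* The first two tests failed, so $G_S(\phi,q)<\lambda\kappa$ and all $\tau_i\ge\lambda$. By (2), $|S|<\kappa$. Since $R\le0$, also $\Lambda<\lambda\kappa$.

Let $S^+=S\cup\{t\}$, and let $\phi'$ lie in the new polytope. It suffices to find $q'\in\Delta(B)$, which may depend on $\phi'$, with $F_{S^+}(\phi',q')\ge\Lambda+7\lambda$. If the last two terms of (5) sum to at least $7\lambda$, take $q'=q$. Otherwise

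$$\kappa\,\mathsf{KL}<7\lambda,\qquad\sum_{i\in S}\omega(y_i)<7/2.$$

In this case put

$$h_b=\Big(\sqrt{\tilde\phi'_b}-\sqrt{\tilde\phi_b}\Big)^2,\qquad q'=\frac{q+h}{1+\|h\|_1}.$$

The standard comparison of Hellinger distance and relative entropy gives $\|h\|_1\le\mathsf{KL}$. Normalizing $q+h$ lowers $F_{S^+}$ by at most $(\kappa+|S^+|)\log(1+\|h\|_1)\le14\lambda$. Monotonicity gives $F_S(\phi',q+h)\ge F_S(\phi',q)\ge\Lambda$. So the determinant lemma yields

$$F_{S^+}(\phi',q')\ge\Lambda-14\lambda+\log\left(1+\frac{x_t^\top H^{-1}x_t}{s_t(\phi')^2}\right),$$

where

$$H=\kappa\operatorname{diag}(q+h)^{-1}+\sum_{i\in S}\frac{x_ix_i^\top}{s_i(\phi')^2}.$$

We bound the two parts of

$$v^\top Hv=\kappa\sum_b\frac{v_b^2}{q_b+h_b}+\sum_{i\in S}\frac{y_i^2}{(1+y_i)^2}.$$

First, $v=2(\tilde\phi'-\tilde\phi)$. By (3) and Cauchy–Schwarz,

$$v_b^2\le4h_b\Big(2\sqrt{\tilde\phi_b}+\sqrt{h_b}\Big)^2\le4h_b\big(\sqrt{8q_b}+\sqrt{h_b}\big)^2\le36h_b(q_b+h_b).$$

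The first part is therefore at most $252\lambda$.

Second, Taylor's theorem gives $\omega(y)\ge y^2/(2\max\{1,1+y\}^2)$, and $\omega(y)<7/2$ implies $1+y\ge e^{-9/2}$. Hence $y_i^2/(1+y_i)^2\le2e^9\omega(y_i)$, and the second part is at most $7e^9$. Altogether $v^\top Hv<6\cdot10^4$.

Finally, $s_t(\phi')\ge\gamma$ and $\|\phi^t-\phi\|_1\le\gamma/2$ imply $\langle x_t,v\rangle\ge s_t(\phi')/2$. By Cauchy–Schwarz,

$$\frac{x_t^\top H^{-1}x_t}{s_t(\phi')^2}\ge\frac{\langle x_t,v\rangle^2}{s_t(\phi')^2\,v^\top Hv}\ge\frac1{24\cdot10^4}.$$

The logarithm above thus exceeds $40\lambda$, which proves the claim. ∎

### A.3 Proof of Theorem 1

**Rounds.** Lemma 3 maintains the invariant $|S|\le\kappa$. Initially

$$\Lambda=\min_\phi2\kappa\sum_b\tilde\phi_b\log\tilde\phi_b=-2\kappa\log m.$$

A Double step shrinks $P$ and leaves $F_S$ unchanged, so it does not lower $\Lambda$. Before round $t$ there have been $t-1$ Play steps and at most $t-1$ Drop steps. Lemmas 2 and 3 give

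$$-2\kappa\log m+\lambda(t-1)<\lambda\kappa.$$

Hence $t<1+\kappa+2\kappa(\log m)/\lambda\le3\kappa(\log m)/\lambda\le T$.

**Privacy.** Only the exponential mechanism reads $X$, and its scores have sensitivity $1/n$. The claims follow from basic and advanced composition (Dwork et al., 2010).

**Time.** A Double step requires $S\neq\emptyset$ and $P\ne\emptyset$, hence $\gamma\le1$. So there are at most $2T+1+\log_2(1/\gamma_0)$ iterations. Testing emptiness and finding $w$ are linear programs.

On $P\times\Delta'$, the function $F_S$ is $\frac14$-strongly convex in $\phi$ and $\frac1{2m}$-strongly concave in $q$, in the Euclidean norm. On this set $s_i\ge\gamma_0$ and $\tilde\phi_b,q_b\ge1/(4m)$. Hence $\nabla F_S$, $G_S$ and the $\tau_i$ have Lipschitz constants polynomial in $m,\kappa,1/\gamma_0$.

The field $(\nabla_\phi F_S,-\nabla_qF_S)$ is thus strongly monotone with polynomial condition number. Projected gradient descent–ascent with a suitable step size is then a contraction, and it reaches the required accuracy in polynomially many steps. Each projection is a convex quadratic program. The tolerances allow $\hat\phi$ to be rounded to rationals with polynomially bounded denominators. ∎

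### A.4 Proof of Theorem 2

Take $C_0=24/\lambda^2$, so that $\kappa\ge1$ and $\kappa>8\Psi_\alpha/\lambda$.

On $P$ we have $s_i\ge\gamma$. Since $|S|\le\kappa$, some $p\in\Delta([N])$ satisfies

$$\frac1\kappa\sum_{i\in S}\frac{x_ix_i^\top}{s_i^2}\preceq\gamma^{-2}A^\top\operatorname{diag}(p)A.$$

So $G_S\le\Psi_\gamma$. A Double step at margin $\gamma$ therefore implies $\Psi_\gamma\ge\lambda\kappa/2>4\Psi_\alpha\ge\Psi_{\alpha/2}$, and hence $\gamma<\alpha/2$. Since $\gamma_0\le\alpha$, the final margin is at most $\alpha$.

At termination every $\phi\in\Delta(B)$ has $\min_ts_t(\phi)<\gamma$, so the weights $w$ exist by the minimax theorem. Put $u=\sum_tw_tU(\phi^t,D^t)$. Because $U(\phi,D^t)=U(\phi^t,D^t)-s_t(\phi)$,

$$\min_\phi U(\phi,\overline D)\ge u-\alpha.$$

With probability $1-\beta$, every selection is within $\xi=2\log(NT/\beta)/(n\varepsilon_0)$ of a best response. In that case

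$$\max_jU(\overline\phi,D_j)\le\sum_tw_t\max_jU(\phi^t,D_j)\le u+\xi.$$

The gap is at most $\alpha+\xi$. ∎

### A.5 Proof of Corollary 1

Set $\varepsilon_0=8\log(2N/\beta)/(n\alpha)$, and let

$$T=\left\lfloor\max\left\{\frac{\varepsilon}{\varepsilon_0},\ \frac{\varepsilon^2}{8\varepsilon_0^2\log(1/\delta)}\right\}\right\rfloor.$$

By the composition bounds in Theorem 1, any $T$ steps that are each $(\varepsilon_0,0)$-DP are together $(\varepsilon,\delta)$-DP. The hypothesis on $n$ gives $T\ge4C_0d\ge C_0(1+\Psi_{\alpha/2})\log m$.

If $T<N$, run Algorithm 1 with $\gamma_0=\alpha/2$. Theorem 2 bounds the error by $\alpha/2+\alpha/2$.

If $T\ge N$, release each $a_j$ with Laplace noise of scale $1/(n\varepsilon_0)$ and solve the resulting game exactly. With probability $1-\beta$ all payoffs change by at most $\alpha/8$, so the gap is at most $\alpha/4$. ∎

### A.6 Proof of Theorem 3

Let $\pi(x)$ be a point of $K$ nearest to $D(x)$ in $\ell_\infty$, chosen by a fixed rule. Let $e(x)$ be $D(x)-\pi(x)$ with its coordinates clipped to $[-r,r]$. Apply the given algorithm to $(\pi(x))_{x\in X}$, obtaining $\hat a$. Then run Algorithm 1 with $a$ replaced by

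$$a'=\hat a+\frac1n\sum_{x\in X}e(x).$$

For fixed $\hat a$ the scores have sensitivity $2r/n$ on all datasets, and we calibrate the exponential mechanism accordingly. Privacy follows by composition.

The proof of Theorem 2 applies to any offset vector. It bounds the gap in the game with offset $a'$ by $\alpha+4r\log(NT/\beta)/(n\varepsilon_0)$, with probability $1-\beta$. On $r$-covered data nothing is clipped, so $\|a'-a\|_\infty\le\alpha_1$ with probability $1-\beta$. Returning to $a$ adds at most $2\alpha_1$ to the gap. ∎

## B Proof of the Lower Bound

### B.1 A Small Cube Inside $K$

All balls in this subsection are $\ell_\infty$ balls. We use the following case of the covering bound of Alon et al. (1997); see also Anthony and Bartlett (1999, Theorem 12.8).

**Fact.** Suppose $\mathcal F\subseteq[0,1]^N$ contains $M$ points at pairwise distance greater than $1/4$. Then there are $I\subseteq[N]$ and $\theta\in\mathbb R^I$ such that $\log M\le C(1+|I|)\log^2(2N)$ and, for every $\sigma\in\{\pm1\}^I$, some $f\in\mathcal F$ has $\sigma_j(f_j-\theta_j)\ge1/32$ for all $j\in I$.

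**Lemma 4.** Let $\alpha\le1/1024$, and define $k$ as in Theorem 4. There are a set $I\subseteq[N]$ with $|I|\ge ck-C$, a vector $\theta\in\mathbb R^I$, and points $h(\sigma)\in K$ for $\sigma\in\{\pm1\}^I$, such that $h(\sigma)_I=\theta+16\alpha\sigma$ and all $h(\sigma)$ lie in one ball of radius $256\alpha$.

*Proof.* Let $t=128\alpha$, and let $\mathcal N$ be the least number of balls of radius $t$ that cover $K$.

*Determinants force a large cover.* Discretizing $u$ shows that $\{uh:u\in[0,1],h\in K\}$ is covered by at most $\mathcal N/t$ balls of radius $2t$. For any $l\times l$ submatrix $A'$ of $A$, a coordinate projection of this set contains a simplex of volume $|\det A'|/l!$. Thus $|\det A'|\le l!\,(4t)^l\mathcal N/t$.

The $l$-th elementary symmetric polynomial of a probability vector is at most $1/l!$. So by the Cauchy–Binet formula,

$$e^{\Psi_{8t}}\le\sum_{l\ge0}\frac{\max_{A'}(\det A')^2}{(l!)^2(8t)^{2l}}\le\frac43\left(\frac{\mathcal N}{t}\right)^2.$$

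*Localization.* Let $M$ be the largest size of a set with pairwise distances greater than $t$ contained in $K\cap\mathrm{Ball}(h,2t)$ for some $h\in K$. For $s\ge t$ and $h\in K$, contraction toward $h$ by the factor $t/s$ maps $K\cap\mathrm{Ball}(h,2s)$ into $K\cap\mathrm{Ball}(h,2t)$. Taking a maximal separated set, we can therefore cover $K\cap\mathrm{Ball}(h,2s)$ by at most $M$ balls of radius $s$ centered in $K$.

Iterating gives $\mathcal N\le M^{\lceil\log_2(1/t)\rceil}$. Since $\Psi_{8t}\ge\Psi_\alpha/1024^2$, we obtain

$$\log M\ge c\,\Psi_\alpha/\log(1/\alpha)-C.$$

*Shattering.* Rescale the ball attaining $M$ to $[0,1]^N$ and apply the Fact. This gives $I$ of the stated size, with margin $4t/32=16\alpha$ in the original scale.

Let $K'$ be the projection of $K\cap\mathrm{Ball}(h,2t)$ to the coordinates $I$. For each $w\in\mathbb R^I$, choosing $\sigma$ to match the signs of $w$ gives $f\in K'$ with $\langle w,f-\theta\rangle\ge16\alpha\|w\|_1$. As $K'$ is compact and convex, it contains $\theta+[-16\alpha,16\alpha]^I$. Let $h(\sigma)$ be preimages of the vertices of this cube. ∎

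### B.2 Proof of Theorem 4

**The domain.** Let $\mathcal X$ consist of $B$ and the set

$$Z=\{z\in[0,1]^N:z_{j'}=1-z_j\text{ for all pairs}\},$$

with $D_j(z)=z_j$.

Suppose a dataset has $a=A\phi^\circ\in K$. Then $U(\phi^\circ,\cdot)=1$, so every $\alpha$-approximate equilibrium has $\max_jU(\overline\phi,D_j)\le1+2\alpha$. Because the rows are paired,

$$\|A\overline\phi-a\|_\infty\le2\alpha. \tag{6}$$

Take $I,\theta,h(\sigma)$ from Lemma 4, and put $d=|I|$ and $\rho=512\alpha\le r/2$. If the constant in the hypothesis $k\ge C$ is large enough, then $d\ge\max\{ck,72^2\}$.

The points $h(\sigma)$ lie in a box $\prod_j[u_j,u_j+\rho]\subseteq[0,1]^N$, which we may choose with $u_{j'}=1-\rho-u_j$. Put $z_0=u/(1-\rho)$ and $\zeta(\sigma)=(h(\sigma)-u)/\rho$. These points belong to $Z$, and

$$h(\sigma)=z_0+\rho(\zeta(\sigma)-z_0).$$

**The datasets.** Set

$$L=\min\left\{\frac d{72^2},\ \log\frac1{24n\delta}\right\}\ge1,\qquad g=\min\{\lfloor L/\varepsilon\rfloor,n\},\qquad \ell=\left\lceil\frac{\rho n}{rg}\right\rceil.$$

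We have $\ell g\le n$. Indeed, $\ell=1$ if $g\ge n/2$, and otherwise $\ell g\le n/2+g$. Hence $\rho'=\rho n/(\ell g)$ lies in $[\rho,r]$.

Given $\sigma_1,\dots,\sigma_\ell\in\{\pm1\}^I$, form a dataset with $g$ copies of each point

$$z(\sigma_i)=z_0+\rho'(\zeta(\sigma_i)-z_0)\in Z$$

and $n-\ell g$ copies of $z_0$. Both $z(\sigma)$ and $z_0$ are within $r$ of $h(\sigma)$, so the dataset is $r$-covered. Its mean is $a=\frac1\ell\sum_ih(\sigma_i)\in K$.

Run the algorithm on this dataset. Let $f$ be $((A\overline\phi)_I-\theta)/(16\alpha)$, clipped to $[-1,1]^I$, and let $\bar\sigma=\frac1\ell\sum_i\sigma_i$. By (6), for each $j\in I$,

$$\mathbb E|f_j-\bar\sigma_j|\le\tfrac18+\tfrac2{20}<\tfrac14.$$

**Accuracy forces correlation.** Draw $\mu$ uniformly from $[-1,1]^I$. Given $\mu$, draw all $\sigma_{ij}$ independently with means $\mu_j$. Put $\Gamma_i=\langle f,\sigma_i-\mu\rangle$. Differentiating the product measure gives

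$$\mathbb E\Big[f_j\sum_i(\sigma_{ij}-\mu_j)\,\Big|\,\mu\Big]=(1-\mu_j^2)\,\frac{\partial}{\partial\mu_j}\mathbb E[f_j\mid\mu].$$

By integration by parts, the expectation of the right side is

$$2\,\mathbb E[\mu_jf_j]\ge2\,\mathbb E[\mu_j\bar\sigma_j]-\tfrac12=\tfrac16.$$

Therefore $\sum_i\mathbb E\Gamma_i\ge d/6$.

**Privacy limits correlation.** Replace $\sigma_i$ in the algorithm's input by an independent copy. This changes at most $g$ records, and the new output is independent of $\sigma_i$ given $\mu$. Since $g\varepsilon\le L$, group privacy and Hoeffding's inequality give

$$\Pr[\Gamma_i>s]\le e^L\big(e^{-s^2/(2d)}+g\delta\big)\qquad(s>0).$$

As $\Gamma_i\le2d$,

$$\mathbb E\Gamma_i\le\int_0^\infty\min\{1,e^{L-s^2/(2d)}\}\,ds+2de^Lg\delta\le3\sqrt{dL}+2de^Lg\delta.$$

Sum over $i$, and use $\ell g\le n$ and $e^Ln\delta\le1/24$. This gives $d/6\le3\ell\sqrt{dL}+d/12$, so

$$\ell\ge\frac1{36}\sqrt{d/L}\ge2.$$

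Because $\ell\ge2$, we have $g<n$, hence $g=\lfloor L/\varepsilon\rfloor\ge L/(2\varepsilon)$. We also have $\ell\le2\rho n/(rg)$. It follows that

$$n\ge\frac{rg\ell}{2\rho}\ge\frac{r\sqrt{dL}}{144\,\rho\,\varepsilon}.$$

Finally, $\rho=512\alpha$ and $d\ge ck$, and $n\delta\le1/100$ gives $L\ge c\min\{k,\log(1/(n\delta))\}$. This proves the theorem. ∎
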